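# Balanced projection algorithms for systems of general variational inequalities under a block P-condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benhadid [Appl. Math. (Warsaw), 2026] proved that a relaxed projection iteration solves a system of two general variational inequalities in a Hilbert space, provided that the operators are Lipschitzian and their constants yield a contraction. We assume instead a block P-condition, whose best constant $\sigma$ is the distance to non-uniqueness, and we use two relaxation parameters, balanced by bisection. The iteration then converges strongly, even for operators with modulus of continuity $C(r+r^\nu)$, $1/2<\nu\le1$. For an $L$-Lipschitzian system with known $L$ and $\sigma$, a second algorithm reduces the error bound by a factor $\epsilon$ with $O(\kappa\log^2(2\kappa)\log(1/\epsilon))$ evaluations, where $\kappa=L/\sigma$. Among linear span methods this is optimal up to logarithms of $\kappa$. In contrast, the original iteration can fail with every sequence of common parameters, and with two constant parameters it needs at least order $\kappa^3$ steps in the worst case.

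2020 *Mathematics Subject Classification*: Primary 47J20; Secondary 47J25, 65K15.

*Key words and phrases*: system of general variational inequalities, projection algorithm, P-function, gap function, rate of convergence, Hilbert space.

## 1. Introduction

Equilibrium models in mechanics, economics and network theory often involve two constrained unknowns, each of which responds to the other. Such models lead to systems of variational inequalities. Projection algorithms suit them well, because they need only values of the operators and projections onto the constraint set.

Noor and Noor [12] proposed projection algorithms for the system (1.1) below. Benhadid [1] pointed out that Lipschitz continuity in one variable had been misused in this literature, and gave a corrected convergence theorem in [2, Theorem 3.5]. His proof is a contraction argument, so the coupling between the unknowns must be weak. Cohen and Chaplais [4] obtained convergent iterations on product sets under strong nested monotonicity, which is weaker than strong monotonicity. We ask how weak the hypotheses can be, and how fast the system can then be solved.

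Let $H$ be a real Hilbert space and $K\subset H$ a closed convex set with more than one point. Let $T_1,T_2:H\times H\to H$ and $g,h:H\to H$, and let $\rho,\eta>0$. The problem is to find $(x^*,y^*)\in K\times K$ such that

$$
\begin{cases}
\langle \rho T_1(y^*,x^*)+x^*-g(y^*),\,g(v)-x^*\rangle\ge0 & \text{whenever } g(v)\in K,\\
\langle \eta T_2(x^*,y^*)+y^*-h(x^*),\,h(v)-y^*\rangle\ge0 & \text{whenever } h(v)\in K.
\end{cases}\tag{1.1}
$$

We assume $K\subset g(H)\cap h(H)$. This holds in [2, Theorem 3.5], where $I-g$ and $I-h$ are contractions. The iteration of [2] is the case $\alpha_n=\beta_n$ of

$$
\begin{cases}
x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_K[g(y_n)-\rho T_1(y_n,x_n)],\\
y_{n+1}=(1-\beta_n)y_n+\beta_nP_K[h(x_n)-\eta T_2(x_n,y_n)].
\end{cases}\tag{1.2}
$$

Our hypothesis is a block P-condition (Definition 2.2), a variant of the uniform P-property [5, Section 3.5]. It follows from the hypotheses of [2] and allows arbitrarily strong coupling. Its form with a constant $\sigma>0$ is necessary for uniqueness to survive small perturbations (Proposition 3.7). We prove the following.

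* Under this condition and a continuity assumption weaker than Lipschitz continuity, (1.1) has a unique solution. The iteration (1.2) converges to it when $\alpha_n,\beta_n\in[0,1]$ are chosen by a finite search that uses no constants of the problem (Theorem 3.2).
* For $L$-Lipschitzian systems with constant $\sigma$, a second algorithm has rate $1-1/(16\kappa)$, where $\kappa=L/\sigma$, at a cost of $O(\log^2(2\kappa))$ evaluations per step (Theorem 3.6).
* For $L=1$, the first algorithm has the best order of rate possible for (1.2), namely $1-\Theta(\kappa^{-2})$. Two constant parameters give at best $1-O(\kappa^{-3})$, and common parameters may fail altogether. The second algorithm is optimal among linear span methods up to logarithms of $\kappa$ (Theorem 3.8).

In the Lipschitzian case with constant $\sigma$, our condition implies the nested monotonicity of [4], so the existence of some convergent method is not new there. To our knowledge, the balancing rules, the non-Lipschitzian result and the upper bounds of order $\kappa^2$ and $\kappa\log^2\kappa$ are new. The order $\kappa$ is familiar for strongly monotone problems through the extragradient method (see [13]), but our systems need not be monotone.

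We use Fukushima's gap function [6], which was applied to nonsmooth strongly monotone problems by Konnov [8]. We also approximate a proximal step by a fixed point iteration, as Nemirovski does in [10]. Keeping two residuals level is reminiscent of Lemke's method [9].

## 2. Preliminaries

Write $z=(z_1,z_2)=(x,y)$, give $H\times H$ the usual Hilbert norm, and let $P$ be the projection onto $K^2=K\times K$. Define $F=(F_1,F_2)$ by

$$F_1(x,y)=x-g(y)+\rho T_1(y,x),\qquad F_2(x,y)=y-h(x)+\eta T_2(x,y).$$

Then (1.1) says that $\langle F_i(z^*),u-z_i^*\rangle\ge0$ for all $u\in K$ and $i=1,2$. Every map $F$ arises in this way: take $g=h=I$, $\rho=\eta=1$, $T_1(y,x)=y-x+F_1(x,y)$ and $T_2(x,y)=x-y+F_2(x,y)$.

**Definition 2.1.** A nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ is a *modulus* of $F$ if $\|F(z)-F(z')\|\le\omega(\|z-z'\|)$ on $K^2$. If $\omega(r)=Lr$, then $F$ is *$L$-Lipschitzian*.

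**Definition 2.2.** Let $p(z,z')\in\mathbb R^2$ have the components

$$p_i(z,z')=\frac{\max\{0,\langle F_i(z)-F_i(z'),z_i-z_i'\rangle\}}{\|z_i-z_i'\|},$$

with $p_i=0$ if $z_i=z_i'$. Let $\varphi$ be nondecreasing, with $\varphi(0)=0$ and $\varphi(r)>0$ for $r>0$. We say that $F$ satisfies the *block P-condition with gauge $\varphi$* if

$$|p(z,z')|\ge\varphi(\|z-z'\|)\qquad(z,z'\in K^2),\tag{2.1}$$

where $|\cdot|$ is the Euclidean norm. If $\varphi(r)=\sigma r$, we speak of the condition *with constant $\sigma$*.

Strong monotonicity with constant $\sigma$ implies this condition with the same constant, by the Cauchy–Schwarz inequality. If $F$ is also $L$-Lipschitzian, then $\sigma\le L$.

We call $r\in H\times H$ a *residual* at $z\in K^2$ if

$$\langle F_i(z)-r_i,u-z_i\rangle\ge0\qquad(u\in K,\ i=1,2).$$

For any $a_1,a_2>0$, this is equivalent to

$$z_i=P_K[z_i+a_i(r_i-F_i(z))]\qquad(i=1,2).\tag{2.2}$$

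The vector $F(z)$ is always a residual, and $0$ is a residual exactly at the solutions.

**Proposition 2.3.** *If $r,r'$ are residuals at $z,z'$, then*

$$\langle F_i(z)-F_i(z'),z_i-z_i'\rangle\le\langle r_i-r_i',z_i-z_i'\rangle.\tag{2.3}$$

*Under (2.1), it follows that $\varphi(\|z-z'\|)\le\|r-r'\|$. In particular, there is at most one solution.*

*Proof.* Test the two defining inequalities with $z_i'$ and $z_i$, and add them. This gives (2.3), and hence $p_i(z,z')\le\|r_i-r_i'\|$. ∎

For $z\in K^2$ put

$$d=d(z)=P[z-F(z)]-z,\qquad V(z)=-2\langle F(z),d\rangle-\|d\|^2.$$

Thus $V$ is twice the gap function of [6], and $d=0$ exactly at the solutions. The iteration (1.2) moves $z$ to $z+(\alpha_nd_1,\beta_nd_2)$.

**Proposition 2.4.** *Let $e_i=-2\langle F_i(z)+d_i,d_i\rangle$. Then $e_i\ge0$ and*

$$\|d\|^2\le\|d\|^2+e_1+e_2=V(z)\le\|F(z)\|^2.$$

*If $\alpha,\beta\in[0,1]$, $z^+=z+(\alpha d_1,\beta d_2)$ and $\Delta=F(z^+)-F(z)$, then*

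$$V(z)-V(z^+)\ge\alpha e_1+\beta e_2+2\langle\Delta,d\rangle-\|\Delta\|^2.\tag{2.4}$$

*Proof.* The variational characterization of $P_K$, tested with $z_i$, gives $e_i\ge0$. We have $V(z)=\|F(z)\|^2-\psi(z-F(z))$, where $\psi=\operatorname{dist}(\cdot,K^2)^2$. The function $\psi$ is convex, and its gradient at $z-F(z)$ is $-2(F(z)+d)$. Therefore

$$V(z^+)\le\|F(z)+\Delta\|^2-\psi(z-F(z))+2\langle F(z)+d,\;z^+-z-\Delta\rangle.$$

Expanding the right side gives (2.4). ∎

## 3. Main results

The first algorithm keeps the formula (1.2) and specifies its parameters.

**Algorithm 3.1.** Start from any point of $K^2$. At the current point $z$, stop if $d=0$. Otherwise, for $k=1,2,\dots$, put $\varepsilon=2^{-k}$ and $s=\varepsilon\|d\|$, and form two candidates.

The *common candidate* is $z+\varepsilon d$. The *balanced candidate* is defined as follows.

1. If $\|d_i\|<s$ for some $i$, keep $z_i$ fixed and move the other component $z_j$ to $z_j+s\,d_j/\|d_j\|$.
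2. Otherwise, for $0\le\theta\le\pi/2$, put
$$z(\theta)=z+s\Big(\cos\theta\,\frac{d_1}{\|d_1\|},\ \sin\theta\,\frac{d_2}{\|d_2\|}\Big),\qquad c_i(\theta)=\frac{\langle F_i(z(\theta))-F_i(z),d_i\rangle}{\|d_i\|^2}.$$
If $c_1(0)\le c_2(0)$, take $z(0)$. Failing that, if $c_1(\pi/2)\ge c_2(\pi/2)$, take $z(\pi/2)$. In the remaining case, bisect $[0,\pi/2]$ exactly $3k+1$ times, keeping $c_1>c_2$ at the left end and $c_1\le c_2$ at the right end. Take $z(\theta)$ at the final left end.

At the first $k$ for which a candidate $z^+$ satisfies

$$V(z^+)\le(1-\varepsilon^2)V(z),\tag{3.1}$$

accept such a candidate as the next iterate.

In case 1 we have $\|d_j\|>\frac{\sqrt3}2\|d\|>s$. Hence every candidate has the form (1.2) with parameters in $[0,1]$. We write $z^n=(x_n,y_n)$, and continue the sequence as a constant if the algorithm stops.

**Special cases.** Accepting the common candidate is a step of [2, Algorithm 3.1]. The choices $T_1=T_2$, $g=h$, and univariate $T_1,T_2$ give the special systems considered in [2]. The results below apply to all of them.

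**Theorem 3.2.** *Let $F$ have modulus $\omega$ and satisfy the block P-condition with gauge $\varphi$. Suppose that*

$$\omega(r)^2=o(r)\quad\text{and}\quad r^2+\omega(r)^2=o(\varphi(r))\qquad(r\downarrow0).\tag{3.2}$$

(a) *The system (1.1) has a unique solution $z^*$. Every search in Algorithm 3.1 is finite, and $z^n\to z^*$ strongly.*

(b) *If $\omega(r)=Lr$ and $\varphi(r)=\sigma r$, then, with $\Lambda=1+L$,*

$$\|z^n-z^*\|\le\Big(1+\frac\Lambda\sigma\Big)\|F(z^0)\|\Big(1-\frac{\sigma^2}{100\Lambda^4}\Big)^{n/2}.$$

*Each step uses $O(\log^2(\Lambda^2/\sigma))$ evaluations of $F$ and $O(\log(\Lambda^2/\sigma))$ projections.*

*Proof.* **Step 1: the balanced candidate.** Let $z^+$ be this candidate and put $\Delta=F(z^+)-F(z)$. Note that $\|z^+-z\|=s$. We claim that

$$\langle\Delta,d\rangle\ge\tfrac{\sqrt3}2\|d\|\varphi(s)-s\,\omega(s)-\|d\|\,\omega(\varepsilon^3s).\tag{3.3}$$

In case 1 only $z_j$ moves, so (2.1) gives

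$$\langle\Delta_j,d_j\rangle\ge\varphi(s)\|d_j\|\ge\tfrac{\sqrt3}2\|d\|\varphi(s).$$

Also $\langle\Delta_i,d_i\rangle\ge-s\,\omega(s)$, and (3.3) follows.

In case 2 put

$$Q(\theta)=\langle F(z(\theta))-F(z),d\rangle=c_1(\theta)\|d_1\|^2+c_2(\theta)\|d_2\|^2.$$

At $\theta=0$ only the first component moves, so $c_1(0)\ge\varphi(s)/\|d_1\|\ge\varphi(s)/\|d\|$. If $c_2(0)\ge c_1(0)$, then $Q(0)\ge\varphi(s)\|d\|$. The end $\theta=\pi/2$ is symmetric.

If bisection is used, then by continuity the final interval contains some $\theta^*\in(0,\pi/2)$ with $c_1(\theta^*)=c_2(\theta^*)=:c$. At this point

$$|p(z(\theta^*),z)|=\max\{c,0\}\,\|d\|.$$

Hence (2.1) forces $c\|d\|\ge\varphi(s)$, and so $Q(\theta^*)\ge\varphi(s)\|d\|$. The final interval has length at most $\varepsilon^3$, so $\|z^+-z(\theta^*)\|\le\varepsilon^3s$. This proves (3.3).

By (2.4), the balanced candidate therefore satisfies

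$$V(z)-V(z^+)\ge\sqrt3\,\|d\|\varphi(s)-2s\,\omega(s)-2\|d\|\,\omega(\varepsilon^3s)-\omega(s)^2.\tag{3.4}$$

**Step 2: proof of (a).** Fix $0<\delta\le D$, and consider any $z$ with $\|d\|\ge\delta$ and $V(z)\le D^2$. Then $\varepsilon\le s/\delta$ and $s\le\varepsilon D$. By (3.4),

$$(1-\varepsilon^2)V(z)-V(z^+)\ge\sqrt3\,\delta\varphi(s)-2s\,\omega(s)-2D\,\omega(s^4/\delta^3)-\omega(s)^2-D^2s^2/\delta^2.$$

By (3.2), $\omega(s^4/\delta^3)=o(s^2)$, and all the subtracted terms are $o(\varphi(s))$. Thus the search ends at some $k\le k(\delta,D)$. In particular, the algorithm is well defined and $V(z^n)$ is nonincreasing.

Take $D$ with $D^2\ge V(z^0)$. Whenever $\|d(z^n)\|\ge\delta$, the value of $V$ falls by at least $4^{-k(\delta,D)}\delta^2$. This can happen only finitely often, so $d^n:=d(z^n)\to0$.

At the point $w^n=z^n+d^n=P[z^n-F(z^n)]$, the vector $r^n=F(w^n)-F(z^n)-d^n$ is a residual, and

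$$\|r^n\|\le\|d^n\|+\omega(\|d^n\|)\to0.\tag{3.5}$$

Proposition 2.3 gives $\varphi(\|w^n-w^l\|)\le\|r^n\|+\|r^l\|$. Hence $(w^n)$ is a Cauchy sequence, and $z^n$ converges to some $z^*\in K^2$. By continuity, $d(z^*)=0$. Uniqueness was shown in Proposition 2.3.

**Step 3: proof of (b).** We show that (3.1) holds for one of the candidates whenever $\varepsilon\le\sigma/(5\Lambda^2)$.

Suppose first that $\|d\|^2\le V(z)/(6\Lambda)$. For the common candidate, (2.4) gives

$$V(z)-V(z^+)\ge\varepsilon\big[V(z)-(1+2L+\varepsilon L^2)\|d\|^2\big].$$

Since $1+2L+\varepsilon L^2\le3\Lambda$, this is at least $\varepsilon V(z)/2\ge\varepsilon^2V(z)$.

Suppose instead that $\|d\|^2>V(z)/(6\Lambda)$. We have $2L\varepsilon^2\le1$, so (3.4) gives, for the balanced candidate,

$$V(z)-V(z^+)\ge\varepsilon\|d\|^2(\sqrt3\,\sigma-\varepsilon\Lambda^2)\ge\tfrac32\sigma\varepsilon\|d\|^2\ge\frac{\sigma\varepsilon}{4\Lambda}V(z)\ge\varepsilon^2V(z).$$

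Thus the accepted value of $\varepsilon$ exceeds $\sigma/(10\Lambda^2)$, and

$$V(z^n)\le\Big(1-\frac{\sigma^2}{100\Lambda^4}\Big)^n\|F(z^0)\|^2.$$

By (3.5) and Proposition 2.3, $\sigma\|w^n-z^*\|\le\Lambda\|d^n\|$. Hence $\|z^n-z^*\|\le(1+\Lambda/\sigma)V(z^n)^{1/2}$. Finally, level $k$ of the search needs at most $3k+4$ evaluations of $F$ and two projections onto $K^2$. ∎

The next corollary covers every system treated in [2, Theorem 3.5 and Corollary 3.6]. It does not require Lipschitz continuity in the second variable.

**Corollary 3.3.** *Let $F$ have modulus $C(r+r^\nu)$, where $1/2<\nu\le1$. Assume that $g-\rho T_1(\cdot,x)$ is $\theta_1$-Lipschitzian for every $x$, that $h-\eta T_2(\cdot,y)$ is $\theta_2$-Lipschitzian for every $y$, and that*

$$\langle T_i(u,v)-T_i(u,v'),v-v'\rangle\ge-\lambda_i\|v-v'\|^2\qquad(i=1,2).$$

*If $b_1=1-\rho\lambda_1>0$, $b_2=1-\eta\lambda_2>0$ and $\theta_1\theta_2<b_1b_2$, then the conclusions of Theorem 3.2(a) hold.*

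*Proof.* Let $X=\|x-x'\|$ and $Y=\|y-y'\|$. Changing one variable at a time gives

$$p_1\ge b_1X-\theta_1Y,\qquad p_2\ge b_2Y-\theta_2X.$$

The matrix $M=\begin{pmatrix}b_1&-\theta_1\\-\theta_2&b_2\end{pmatrix}$ has a nonnegative inverse. Hence $(X,Y)^\top\le M^{-1}p$ componentwise, and (2.1) holds with constant $\|M^{-1}\|^{-1}$. Condition (3.2) follows from $\nu>1/2$. ∎

With the constants $\theta_i$ computed in [2], conditions (3.8) and (3.9) of that paper give $\theta_1,\theta_2<1/2<b_1,b_2$. The conditions of its Corollary 3.6 give $\theta_1<b_2$ and $\theta_2<b_1$.

**Remark 3.4.** Theorem 3.2 also permits coupling of any size. Let $H=\mathbb R$, $F_1=x+a(y)$ and $F_2=y-b(x)$, where $a,b$ are nondecreasing with modulus $\omega_0(r)=C(r+r^\nu)$.

If $(x-x')(y-y')\ge0$, then $p_1\ge X$, and otherwise $p_2\ge Y$. In all cases $p_1\ge X-\omega_0(Y)$ and $p_2\ge Y-\omega_0(X)$. Therefore $X+Y\le2|p|+\omega_0(|p|)$. This gives a gauge of order $r^{1/\nu}$ near zero, and (3.2) holds for every $C>0$ if $1/\sqrt2<\nu\le1$.

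For example, let $g=h=I$, and let $T_1,T_2$ be univariate with difference quotients in $[1,\mu]$. Then every $\rho\ge1$ and every $\eta\le1/\mu$ are allowed.

We now give a faster method for Lipschitzian systems. It carries a residual along with the iterate and balances the sizes of its two components.

**Algorithm 3.5.** Given $L$ and $\sigma$, put $\kappa=L/\sigma$ and $m=\lceil\log_2(700\kappa)\rceil$. For $t\in[-m,m]$ let

$$a_1(t)=\frac{\min\{1,e^{-t}\}}{2L},\qquad a_2(t)=\frac{\min\{1,e^{t}\}}{2L},\qquad A_t(u_1,u_2)=(a_1(t)u_1,a_2(t)u_2).$$

Start from any $z^0\in K^2$ and $r^0=F(z^0)$. At the current pair $(z,r)$, stop if $r=0$. Otherwise a *trial at $t$* computes

$$u^0=z,\qquad u^{j+1}=P[z-A_tF(u^j)]\quad(0\le j<m),$$

$$\hat r=A_t^{-1}(z-u^m)+F(u^m)-F(u^{m-1}).$$

Bisect $[-m,m]$ exactly $2m$ times, making a trial at each midpoint. The midpoint replaces the left end if $\|\hat r_1\|\le\|\hat r_2\|$, and the right end otherwise. The next pair is $(u^m,\hat r)$ from the last trial.

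**Theorem 3.6.** *Let $F$ be $L$-Lipschitzian and satisfy the block P-condition with constant $\sigma$. Then the iterates of Algorithm 3.5 satisfy*

$$\|z^n-z^*\|\le\frac{\sqrt2}{\sigma}\,\|F(z^0)\|\Big(1-\frac1{16\kappa}\Big)^n.$$

*Each step uses at most $2m^2$ evaluations of $F$ and $2m^2$ projections onto $K^2$.*

*Proof.* The solution exists by Theorem 3.2. By the variational characterization of $P$, the vector $\hat r$ is a residual at $u^m$. Thus $r^n$ is a residual at $z^n$ for every $n$, and $\sigma\|z^n-z^*\|\le\|r^n\|$.

Consider one step, and put $R=\max_i\|r_i\|>0$ and $\gamma=1/(8\kappa)$. It suffices to show that the step multiplies $R$ by at most $1-\gamma/2$.

**Step 1: exact trials.** The map $u\mapsto P[z-A_tF(u)]$ is a $\frac12$-contraction of $K^2$. Let $u=u(t)$ be its fixed point. Then $v=v(t)=A_t^{-1}(z-u)$ is a residual at $u$.

By (2.2) and the nonexpansiveness of $P_K$,

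$$\|v_i\|\le\|r_i+F_i(u)-F_i(z)\|.$$

Since $L\|u-z\|\le\|v\|/2$, we obtain $\|v\|\le2\|r\|\le3R$.

It follows that $L\|u^j-u\|\le\frac32\,2^{-j}R$. Applying nonexpansiveness in each component gives $\|A_t^{-1}(u-u^m)\|\le L\|u-u^{m-1}\|$. Hence

$$\|\hat r-v\|\le2L\|u-u^{m-1}\|+L\|u-u^m\|\le\tau R,\qquad\tau:=8\cdot2^{-m}.\tag{3.6}$$

**Step 2: dependence on $t$.** Let $|t-t'|\le\delta\le1$, and use primes for the quantities at $t'$. Then $|a_i-a_i'|\le2\delta a_i'$. By (2.2),

$$u_i=P_K[z_i+(a_i'-a_i)v_i-a_i'F_i(u)],\qquad u_i'=P_K[z_i-a_i'F_i(u')].$$

Thus $\zeta=A_{t'}^{-1}(u-u')$ satisfies

$$\|\zeta\|\le2\delta\|v\|+L\|u-u'\|\le2\delta\|v\|+\|\zeta\|/2.$$

Since $v_i'=(a_i/a_i')v_i+\zeta_i$, we conclude that

$$\|v(t')-v(t)\|\le6\delta\|v\|\le18\delta R.\tag{3.7}$$

**Step 3: one component always improves.** Call the index $i$ *good at $t$* if $\|v_i(t)\|\le(1-\gamma)R$. Suppose that $i$ is not good. The vector $u_i-z_i$ has the direction of $-v_i$, so (2.3) yields

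$$p_i(u,z)\le\max\{0,\|r_i\|-\|v_i\|\}<\gamma R.\tag{3.8}$$

If in addition $a_i=1/(2L)$, then $\gamma\le1/8$ gives

$$\sigma\|u_i-z_i\|\ge\frac{\sigma}{2L}\cdot\frac78R=\frac72\gamma R.\tag{3.9}$$

At each $t$, one of $a_1,a_2$ equals $1/(2L)$. If neither index were good, then (2.1), (3.8) and (3.9) would give $\frac72\gamma R\le\sqrt2\,\gamma R$, which is false. So at every $t$ some index is good.

At $t=-m$ the index $1$ is good. Indeed, there $a_1=1/(2L)$ and

$$L\|u_2-z_2\|\le\tfrac32e^{-m}R\le\tfrac32\gamma R.$$

If the index $1$ were not good, then (2.1), applied to $(u_1,z_2)$ and $z$, together with (3.9), would give

$$p_1(u,z)\ge\sigma\|u_1-z_1\|-L\|u_2-z_2\|\ge2\gamma R.$$

This contradicts (3.8). By symmetry, the index $2$ is good at $t=m$.

**Step 4: the bisection.** By Step 3 and (3.6), every trial has $\min_i\|\hat r_i\|\le(1-\gamma+\tau)R$. The bisection therefore preserves the following two inequalities:

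$$\|v_1\|\le(1-\gamma+2\tau)R\ \text{ at the left end},\qquad\|v_2\|\le(1-\gamma+2\tau)R\ \text{ at the right end}.$$

The final interval has length $2m\,4^{-m}\le2^{-m}$, and the last trial is made at one of its ends. By (3.6) and (3.7), that trial satisfies

$$\max_i\|\hat r_i\|\le(1-\gamma+3\tau+18\cdot2^{-m})R=(1-\gamma+42\cdot2^{-m})R\le(1-\gamma/2)R.$$

The cost bound holds because there are $2m$ trials, each with $m$ new evaluations and $m$ projections. ∎

We turn to sharpness. The first result identifies the best constant in (2.1) as the distance to non-uniqueness.

**Proposition 3.7.** *Let $\sigma_*$ be the infimum of $|p(z,z')|/\|z-z'\|$ over distinct $z,z'\in H\times H$. Consider the systems given by $F(\cdot+b)+E$ on $K^2$, where $b\in H\times H$, the map $E$ is $\delta$-Lipschitzian, and $K$ is closed and convex. If $\delta<\sigma_*$, each of them has at most one solution. If $\delta>\sigma_*$, one of them has two solutions.*

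*Proof.* Translation does not change $\sigma_*$, and adding $E$ lowers it by at most $\delta$. Proposition 2.3 gives the first assertion.

Let $\delta>\sigma_*$. Choose $z,z'$ with $w=z'-z\ne0$ and $|p(z,z')|<\delta\|w\|$. Define a linear map $E^0$ by

$$E_i^0(u)=-p_i(z,z')\,\frac{\langle u,w\rangle}{\|w\|^2}\,\frac{w_i}{\|w_i\|},$$

with $E_i^0=0$ if $w_i=0$. Its norm is less than $\delta$. Put $G=F+E^0$ and $f=G(z')-G(z)$. Then $\langle f_i,w_i\rangle\le0$ for $i=1,2$.

Let $\nu_i=f_i/\|f_i\|$, with $\nu_i=0$ if $f_i=0$. For $R>0$ put

$$K=\{u\in H:\langle\nu_j,u\rangle\ge-R\text{ for }j=1,2\},\qquad c=(-R\nu_1,-R\nu_2)\in K^2.$$

For large $R$ we also have $c-w\in K^2$. To check the constraint $j$ for the component $i$, use $\langle\nu_i,w_i\rangle\le0$ if $\nu_i=\nu_j\neq0$, and use $\langle\nu_i,\nu_j\rangle<1$ otherwise.

The map $u\mapsto G(u+z'-c)-G(z)$ has the required form. It vanishes at $c-w$, so this point is a solution. It equals $f$ at $c$, and $\langle f_i,u-c_i\rangle\ge0$ for $u\in K$. Hence $c$ is a second solution. ∎

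For $0<\sigma<1$, let $\mathcal F_\sigma$ be the class of $1$-Lipschitzian maps that satisfy the block P-condition with constant $\sigma$, where $H=K=\mathbb R^2$. Here $\kappa=1/\sigma$. On this class, Theorem 3.2(b) gives the rate $(1-\sigma^2/1600)^{1/2}$.

**Theorem 3.8.** *There is an absolute constant $\sigma_0\in(0,1)$ for which the following statements hold.*

(a) *There are $F^0\in\mathcal F_{\sigma_0}$, with solution $0$, and an initial point such that (1.2) gives $\|y_n\|\ge1$ for all $n$, for every sequence $\alpha_n=\beta_n\in[0,1]$.*

(b) *Let $\sigma<\sigma_0/2$. Suppose that (1.2), with fixed $\alpha,\beta\in[0,1]$, converges to the solution for every $F\in\mathcal F_\sigma$ and every initial point. Then, for some $F\in\mathcal F_\sigma$ and some $z^0\ne z^*$,*

$$\|z^n-z^*\|\ge(1-2\sigma^3/\sigma_0)^n\|z^0-z^*\|.$$

(c) *For each $\sigma\in(0,1)$ there is $F\in\mathcal F_\sigma$ for which (1.2), with any real parameters, satisfies*

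$$\|z^n-z^*\|\ge(1-\sigma^2)^{n/2}\|z^0-z^*\|.$$

(d) *Let $H=K=\ell^2$ and $\kappa>1$. Consider linear span methods: they start at $0$, and each component of every later point is a linear combination of components of values of $F$ already computed. There is a Lipschitzian $F$ satisfying the block P-condition, with $L/\sigma=\kappa$ and $z^*\neq0$, such that every point $z$ produced after $n$ evaluations satisfies*

$$\|z-z^*\|\ge\Big(\frac{\kappa-1}{\kappa+1}\Big)^n\|z^*\|.$$

*Proof.* (a) Let $J$ be rotation by $\pi/2$, and put $e=(1,0)$, $\xi=\langle x,e\rangle$ and $t=\langle y,e\rangle$. Write $[r]=\min\{1,\max\{0,r\}\}$, and define

$$a(t)=[10(t-1)],\qquad c(\xi,t)=[\xi-\tfrac35]\,[1-t].$$

For a small $\varepsilon>0$ put

$$F_1^0=\varepsilon\big(x-a(t)e\big),\qquad F_2^0=\varepsilon\big(Jy+\varepsilon^2y-\varepsilon c(\xi,t)e\big).$$

Then $F^0(0)=0$, and $F^0$ is $\frac12$-Lipschitzian if $\varepsilon$ is small enough.

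We first check (2.1). Let $X=\|x-x'\|$ and $Y=\|y-y'\|$. Since $c$ is nonincreasing in $t$ and $1$-Lipschitzian in $\xi$,

$$p_1\ge\varepsilon(X-10Y),\qquad p_2\ge\varepsilon^2(\varepsilon Y-X).\tag{3.10}$$

If $t,t'\le1$, then $a(t)=a(t')$, and so $p_1=\varepsilon X$. Otherwise we may assume $t\ge t'$ and $t>1$. Then $c(\xi,t)=0\le c(\xi',t')$, and so $p_2\ge\varepsilon^3Y$. In either case one of $X,Y$ is bounded by a multiple of $|p|$, and (3.10) then bounds the other. Thus (2.1) holds with a constant $\sigma_0\in(0,1)$ depending only on $\varepsilon$.

Next consider the differential system

$$\dot\xi=a(t)-\xi,\qquad\dot y=-Jy,\qquad0\le\xi\le1,\quad\|y\|=2.\tag{3.11}$$

Here $t=2\cos\theta$, where $\theta$ is time plus a constant. We estimate the integral of $c(\xi,t)t$ over a period $-\pi/3\le\theta\le5\pi/3$.

For $|\theta|\le\pi/3$ we have $c=0$. For $|\theta|\le0.9$ we have $a=1$, and therefore

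$$\xi(\pi/3)\ge(1-\exp(-1.8))\exp(0.9-\pi/3)>0.7.$$

On the rest of the period, $a=0$ and $\xi(\theta)=\xi(\pi/3)\exp(\pi/3-\theta)$. Since $\exp(-\pi/6)<3/5$, it follows that $c=0$ on $[\pi/2,5\pi/3]$. On $(\pi/3,\pi/2)$ we have $0<t<1$ and

$$c(\xi,t)t\ge[0.7\exp(\pi/3-\theta)-0.6]\,(1-t)t.$$

Each such period thus contributes at least a fixed $c_0>0$.

A time interval of length $S=2\pi(j+1)$ contains $j$ such periods, and $|ct|\le2$ on the remainder. Fix $j$ with $jc_0-4\pi\ge1$. Then every solution of (3.11) satisfies

$$\int_0^S c(\xi,t)\,t\;d(\text{time})\ge1.\tag{3.12}$$

Now start (1.2) from $x_0=0$, $y_0=2e$, and put $\tau_n=\varepsilon\alpha_n\le\varepsilon$. Then $x_n=\xi_ne$ with $\xi_n\in[0,1]$, and

$$\|y_{n+1}\|^2\ge\|y_n\|^2+2\varepsilon\tau_n\big(c(\xi_n,t_n)t_n-\varepsilon\|y_n\|^2\big).\tag{3.13}$$

Suppose that $\|y_n\|\ge2>\|y_{n+1}\|$. Then $\|y_n\|=2+O(\varepsilon)$. From index $n$ on, the iterates form an Euler polygon with time steps $\tau_l\le\varepsilon$. Its vector field differs from the Lipschitz field of (3.11) by $O(\varepsilon)$ on bounded sets.

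By the discrete Gronwall inequality, the iterates stay within $O(\varepsilon)$ of the solution of (3.11) starting at $(\xi_n,2y_n/\|y_n\|)$, for as long as the elapsed time is at most $S+1$. The implied constants depend only on $S$. For small $\varepsilon$, we thus have $\|y_l\|\ge1$ throughout this time.

If the elapsed time never reaches $S$, we are done. Otherwise let $n'$ be the first index at which it does. Summing (3.13) and using (3.12) gives

$$\|y_{n'}\|^2-\|y_n\|^2\ge2\varepsilon(1-O(\varepsilon))>0.$$

Hence $\|y_{n'}\|>2$, and the argument can be repeated. Fixing one sufficiently small $\varepsilon$ proves (a).

(c) Let $B=\sigma I+\sqrt{1-\sigma^2}\,J$ and $F=(Bx,By)\in\mathcal F_\sigma$. For every real $\alpha$,

$$\|x-\alpha Bx\|^2=(1-2\alpha\sigma+\alpha^2)\|x\|^2\ge(1-\sigma^2)\|x\|^2,$$

and the same holds for $y$.

(b) The class $\mathcal F_\sigma$ is invariant under exchanging the components, so assume $\alpha\le\beta$. Convergence for the map in (c) requires $0<\alpha\le\beta<2\sigma$.

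Put $\lambda=\alpha/\beta$. The map $(F_1^0,\lambda F_2^0)$ is $1$-Lipschitzian and satisfies (2.1) with constant $\lambda\sigma_0$. Its iterates with parameters $\alpha,\beta$ are those of $F^0$ with the common parameter $\alpha$. By (a), this map cannot belong to $\mathcal F_\sigma$. Hence $\lambda\sigma_0<\sigma$, and so $\alpha<2\sigma^2/\sigma_0$.

For $F=\sigma I$ and $y_0=0$, we have $\|z^n\|=(1-\alpha\sigma)^n\|z^0\|$. This proves (b).

(d) We use a standard chain construction; compare [11]. Let $U$ be the right shift on the basis $e_0,e_1,\dots$, and put $q=(\kappa-1)/(\kappa+1)$. Define

$$F(x,y)=(x-qUx-e_0,\ y-qUy-e_0).$$

This map is $(1+q)$-Lipschitzian and $(1-q)$-strongly monotone, and $x^*=y^*=\sum_{j\ge0}q^je_j$. After $n$ evaluations, all available components lie in the span of $e_0,\dots,e_{n-1}$. The distance from $z^*$ is therefore at least $q^n\|z^*\|$. ∎

**Remark 3.9.** (1) Write $F^0$ in the form (1.1), as in Section 2. The resulting operators $T_1,T_2$ are Lipschitzian in both variables and strongly monotone, hence relaxed cocoercive, in the first. Thus the freedom in [2] to prescribe a common parameter cannot be retained under the block P-condition, even for operators of the type considered there.

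(2) Persistent oscillation despite pointwise stability is a phenomenon of Markus–Yamabe type; see [3] for recent examples. A lower bound on a step size ratio, obtained by rescaling a cycling example, also appears in Ha's work on min-max problems [7].

(3) Theorem 3.8(b) concerns constant parameters only. We do not claim that the exponent $1/2$ in Corollary 3.3 is sharp, or that the logarithmic factors in Theorem 3.6 are necessary.
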